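\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\rea}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sg}[2]{\lceil #1\rfloor^{#2}}
\newcommand{\ts}{\tau_{\mathrm{sat}}}
\newcommand{\tr}{\tau_{\mathrm{rate}}}

\begin{document}
\title{How fast can saturated motors stop a planar robot with flexible joints?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study planar robots with flexible joints, no gravity, viscous friction in the motors and undamped links. With two links, an initial energy $E$ is removed in a time of order $\log E$. For any number of links, we give a saturated passivity-based controller that measures only the motor positions and settles in time $O(E^{3/2+a})$, where $a>0$ is an arbitrarily small design parameter. The exponent $3/2$ is optimal. For every $n\ge3$ there are $n$-link arms, forming a set of positive measure when $n=3$, whose worst-case stopping time under the best saturated input is $E^{3/2+o(1)}$. For the same arms it is $E^{2+o(1)}$ if the torque rate is also bounded.
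\end{abstract}

\section{Introduction}

Passivity-based control regulates a mechanical system by shaping its energy and then dissipating it. Both steps can be carried out from position measurements \cite{OLKP,DSO} and with bounded inputs \cite{LKOS}. Wesselink, Borja and Scherpen \cite{WBS} did so, in the port-Hamiltonian (pH) framework, for a two-link planar robot with flexible joints. The links of their robot are less damped than its motors, and they add a saturated term to attenuate the link oscillations. They also indicate that the design extends to $n$ links. It was later generalized to a broad class of passive systems \cite{BCS}.

These results rest on the invariance principle and do not say how long the oscillations last. Hence they leave open whether another saturated controller could be much faster, whether velocity sensors would help, and whether two links are representative of $n$.

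In this work, we answer these questions in terms of the worst-case time needed to remove a large energy $E$. For gravity-free planar robots with damped motors and undamped links, we prove the following.
\begin{itemize}
\item With two links, the optimal time is of order $\log E$.
\item With any number of links, a saturated pH controller achieves global set-point regulation with settling time $O(E^{3/2+a})$, for any chosen $a\in(0,\frac12)$. It uses only motor positions and needs no model.
\item For every $n\ge3$ there are arms for which no saturated input improves on $E^{3/2-o(1)}$, even if it is computed from the full state and the exact model. For these arms, velocity sensors do not improve the best exponent.
\item For the same arms, the optimal exponent is $2$ when the torque rate is bounded, and switching the motors off already attains it. The motor-side controller of \cite{WBS} also needs time $E^{2-o(1)}$.
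\end{itemize}
The obstruction persists with a small link damping $d>0$. For these arms, halving the energy then takes time $d^{-1+o(1)}$ in the worst case, both with the best saturated input and with no input.

Saturation and flexibility are both essential. With unbounded torques the robot is feedback linearizable \cite{Spong} and can be stopped arbitrarily fast. With rigid joints, motor friction alone gives exponential decay.

Estimates of the minimum damping time under bounded control are known for the pendulum \cite{Ov}. The closest results on slow dissipation concern chains of oscillators and rotators, where a fast degree of freedom decouples from a given damper \cite{HM,CEW}. We use the same decoupling idea, with classical normal forms and averaging \cite{AKN,Nei}. Here the springs are linear, the fast motion comes from the geometry of the arm, and it has to survive every admissible input. To our knowledge, such bounds have not been obtained for flexible-joint robots.

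Section \ref{sec:model} states the problem. Section \ref{sec:design} contains the controller and the upper bounds, and Section \ref{sec:limits} the lower bounds. Section \ref{sec:conc} concludes. The slow arms are constructed in the Appendix.

\medskip\noindent\textbf{Notation:} We write $\|x\|_A^2=x^\top Ax$ and $\sg{s}{a}=|s|^a\operatorname{sign}s$. The letters $c,C$ denote positive constants that may change from line to line. They may depend on the robot and the design parameters, but not on the trajectory or on the link damping.

\section{Model and problem setting}\label{sec:model}

An \emph{arm} is a planar serial chain of $n\ge2$ links with revolute joints. Each link is described by a positive length, mass and moment of inertia, and by the signed position of its center of mass on the line of the link. Each joint is coupled to a motor by a spring. Let $q_l\in\rea^n$ be the relative link angles, $q_m\in\rea^n$ the motor angles, and $p_l,p_m$ their momenta. The model of \cite{WBS}, written for $n$ links, is
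\begin{equation}\label{sys}
\begin{gathered}
\dot q=\nabla_pH,\qquad \dot p_l=-\nabla_{q_l}H-D_l\dot q_l,\qquad \dot p_m=-\nabla_{q_m}H-D_m\dot q_m+u,\\
H=T+\tfrac12\|p_m\|^2_{M_m^{-1}}+\tfrac12\|q_l-q_m\|^2_{K_s},\qquad T=\tfrac12p_l^\top M_l^{-1}(q_l)p_l .
\end{gathered}
\end{equation}
The matrices $M_m,D_m,K_s$ are diagonal and positive definite. The link damping is diagonal with $0\le D_l\le I_n$, where the upper bound is only a normalization. The inertia $M_l$ is analytic, positive definite, even, $2\pi$-periodic in each angle and independent of $q_{l_1}$. We repeatedly use
\begin{align}
M_m\ddot q_m+D_m\dot q_m&=K_s(q_l-q_m)+u,\label{motor}\\
\dot H&=-\|\dot q_l\|^2_{D_l}-\|\dot q_m\|^2_{D_m}+u^\top\dot q_m.\label{power}
\end{align}

\subsubsection*{Problem setting}
Fix $u_{\max},v_{\max}>0$. An input is \emph{admissible} if it is measurable and $|u_i(t)|\le u_{\max}$ for all $i$. We want to determine the growth of
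\[
\ts(E):=\sup_{H(0)\le E}\ \inf_{u\text{ admissible}}\ \inf\{t\ge0: H(t)\le1\}.
\]
The input is chosen after the initial state, so a lower bound on $\ts$ applies to every saturated controller. We define $\tr(E)\ge\ts(E)$ in the same way, using the admissible Lipschitz inputs with $\|\dot u\|\le v_{\max}$.

\section{Control design}\label{sec:design}

We first estimate how much the motors must move when the energy is large. Then we design a controller that extracts energy from that motion.

\subsection{Preliminary estimates}

In the next two lemmas we consider a sequence of solutions of \eqref{sys} on $[0,1]$, with admissible inputs, such that
\begin{equation}\label{seq}
\lambda^2:=H(0)\to\infty,\qquad \int_0^1\|\dot q_m\|^2dt=o(\lambda^2).
\end{equation}
The matrix $D_l$ may vary along the sequence, and we omit the index.

\begin{lemma}\label{lem:long}
If \eqref{seq} holds, then eventually $H\le C\lambda^2$ and $\|\dot q_l\|\ge c\lambda$ on $[0,1]$. For $n=2$, no such sequence exists.
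\end{lemma}
\begin{proof}
By \eqref{power}, $|\dot H|\le C(1+H)$, so $c\lambda^2\le H\le C\lambda^2$ on $[0,1]$. Hence $\dot q_m/\lambda$ and $(q_l-q_m)/\lambda$ are uniformly bounded and uniformly Lipschitz. The first tends to zero in $L^2$, and therefore uniformly. By \eqref{motor}, the second tends to zero as a distribution, and therefore uniformly. Thus $T\ge c\lambda^2$, which proves the first claim. It also follows that $q_l$ varies by $o(\lambda)$ on $[0,1]$.

Let $n=2$, so that the entries $M_{ij}$ of $M_l$ depend only on $q_{l_2}$. Since $\dot p_{l_1}=-k_{s_1}(q_{l_1}-q_{m_1})-D_{l_1}\dot q_{l_1}$, the momentum $p_{l_1}$ varies by $o(\lambda)$. Moreover,
\[
\frac{p_{l_1}}{M_{11}}=\dot q_{l_1}+\frac{M_{12}}{M_{11}}\dot q_{l_2}
\]
is the time derivative of a globally Lipschitz function of $q_l$, so its integral is $o(\lambda)$. Therefore $p_{l_1}=o(\lambda)$ uniformly. The same identity and $\|\dot q_l\|\ge c\lambda$ now give $|\dot q_{l_2}|\ge c\lambda$ throughout $[0,1]$. Then $q_{l_2}$ varies by at least $c\lambda$, a contradiction.
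\end{proof}

Put $h=1/\lceil\lambda\rceil$ and divide $[0,1]$ into windows of length $h$. For each member of the sequence select a window $[t_0,t_0+h]$, and define
\[
\Theta(s):=h^{-2}\big(q_m(t_0+hs)-q_m(t_0)\big),\qquad s\in[0,1].
\]

\begin{lemma}\label{lem:short}
If \eqref{seq} holds and the oscillation of $u$ on the selected window tends to zero, then $\Theta$ does not tend to zero uniformly.
\end{lemma}
\begin{proof}
Let $Q(s)=q_l(t_0+hs)-q_l(t_0)$. Lemma \ref{lem:long} and the link equation give $c\le\|Q'\|\le C$ and $\|Q''\|\le C$. So a subsequence converges in $C^1$ to a nonconstant function $Q_\infty$. Equation \eqref{motor} reads
\[
M_m\Theta''+hD_m\Theta'+h^2K_s\Theta=K_sQ+u+\text{constant}.
\]
Suppose $\Theta\to0$ uniformly. Integrating against any $\chi\in C_c^\infty(0,1)$ with zero mean, we get $\int Q_\infty\chi=0$. Hence $Q_\infty$ is constant, a contradiction.
\end{proof}

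\begin{proposition}\label{prop:free}
Consider \eqref{sys} with $u=0$ and $H(0)\ge1$, and let $\Delta=H(0)-H(1)$. Then:
\begin{itemize}
\item[(i)] $\Delta\ge cH(0)$ if $n=2$.
\item[(ii)] $\Delta\ge c\,dH(0)$ if $D_l\ge dI_n$.
\item[(iii)] $\Delta\ge c/H(0)$ in all cases.
\end{itemize}
\end{proposition}
\begin{proof}
If a claim fails, there is a sequence with $\lambda^2=H(0)\ge1$ along which $\Delta$ is $o(\lambda^2)$, $o(d\lambda^2)$ or $o(\lambda^{-2})$, respectively.

Suppose $\lambda$ is bounded along a subsequence. After shifting $q_l$ and $q_m$ by a common element of $2\pi\mathbb Z^n$, we can pass to a limit solution with $H\ge1$ at $t=0$ and $\dot q_m\equiv0$. By \eqref{motor} it satisfies $q_l\equiv q_m$. Thus $H\equiv0$, which is impossible.

So \eqref{seq} holds, and Lemma \ref{lem:long} gives a contradiction in cases (i) and (ii). In case (iii), some window has $\int\|\dot q_m\|^2dt=o(h^3)$, that is, $\int_0^1\|\Theta'\|^2ds\to0$. This contradicts Lemma \ref{lem:short}.
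\end{proof}

\subsection{Saturated control without velocity measurements}

Lemma \ref{lem:short} guarantees only a motor vibration of amplitude $1/E$ at frequency $\sqrt E$. A smooth filter with fixed gains barely reacts to it. We therefore keep a virtual state as in \cite{DSO,WBS}, but give it square-root dynamics, which are invariant under the scaling that defines $\Theta$. Square roots appear in Levant's differentiator \cite{Lev}, and fractional powers have been used in velocity-free energy shaping to obtain finite-time convergence, see \cite{Torres}. Here they serve at high energy.

\begin{proposition}\label{prop:ctrl}
Fix $q_*\in\rea^n$, $a\in(0,\frac12)$ and any positive gains $\alpha_i,\beta_i,\gamma_i,k_i$ with $\alpha_i+\gamma_i\le u_{\max}$. Let $e=q_m-q_*$ and $z=e+x_c$, with $x_c\in\rea^n$. Consider \eqref{sys} in closed loop with
\begin{equation}\label{ctrl}
\dot x_{c_i}=-k_i\sg{z_i}{1/2},\qquad u_i=-\alpha_i\tanh(\beta_ie_i)-\gamma_i\sg{\tanh z_i}{a}.
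\end{equation}
Then:
\begin{itemize}
\item[(i)] The input is admissible, and the closed loop is a pH system with Hamiltonian
\[
H_d=H+\sum_{i=1}^n\Big(\frac{\alpha_i}{\beta_i}\ln\cosh(\beta_ie_i)+\gamma_i\int_0^{z_i}\sg{\tanh s}{a}ds\Big).
\]
\item[(ii)] For every $E_0>0$ there is $C$ such that, for $E\ge1$, every solution with $H_d(0)\le E$ satisfies $H_d(t)\le E_0$ for all $t\ge CE^{3/2+a}$.
\item[(iii)] The equilibrium $q_l=q_m=q_*$, $p=0$, $x_c=0$ is globally asymptotically stable.
\end{itemize}
\end{proposition}
\begin{proof}
To prove (i), note that $|u_i|\le\alpha_i+\gamma_i$, $u=-\nabla_{q_m}(H_d-H)$ and $\dot x_c=-R_c(z)\nabla_{x_c}H_d$. Here $R_c$ is diagonal, with continuous nonnegative entries $k_i|z_i|^{1/2}/(\gamma_i|\tanh z_i|^a)$. Thus
\begin{equation}\label{dHd}
\dot H_d=-\|\dot q_l\|^2_{D_l}-\|\dot q_m\|_{D_m}^2-\sum_i\gamma_ik_i|z_i|^{1/2}|\tanh z_i|^a .
\end{equation}
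The vector field is continuous, and $H_d$ is proper and positive definite with respect to the equilibrium. Hence all solutions extend to $[0,\infty)$, the equilibrium is stable, and (iii) follows from (ii). Uniqueness of solutions is not needed.

To prove (ii), we claim that
\begin{equation}\label{claim}
H_d(0)\ge E_0\quad\Longrightarrow\quad \Delta:=H_d(0)-H_d(1)\ge c\,(1+H(0))^{-1/2-a}.
\end{equation}
Since $H\le H_d$, this makes $H_d^{3/2+a}$ decrease by a fixed amount in each unit of time until $H_d\le E_0$, which gives (ii). Suppose \eqref{claim} fails along a sequence, and put $\lambda^2=H(0)$. After passing to a subsequence, there are two cases.

\emph{Case 1: $\lambda$ is bounded.} Then $\Delta\to0$, and \eqref{dHd} gives $\int_0^1\|\dot q_m\|^2\to0$ and $\int_0^1|z_i|^{1/2}\to0$. Since $\dot z_i=\dot q_{m_i}-k_i\sg{z_i}{1/2}$, we get $z\to0$ uniformly. Along a subsequence, $u$ tends to a constant $u_\infty$, and the plant trajectories converge after shifts by $2\pi\mathbb Z^n$. In the limit $q_m$ is constant, so $q_l$ is constant by \eqref{motor}. The link equation gives $q_l=q_m$, and then $u_\infty=0$. Hence $e\to0$ and $H_d(0)\to0$, a contradiction.

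\emph{Case 2: $\lambda\to\infty$.} Then \eqref{seq} holds and $\Delta=o(h^{1+2a})$. Select a window on which $H_d$ drops by $o(h^{2+2a})$, and let $Z(s)=h^{-2}z(t_0+hs)$. By concavity, $|\tanh(h^2Z_i)|\ge h^2|\tanh Z_i|$. So \eqref{dHd} gives $\int_0^1|Z_i|^{1/2}|\tanh Z_i|^ads\to0$, and therefore $\int_0^1|Z_i|^{1/2}ds\to0$. The filter equation becomes
\[
Z_i'=\Theta_i'-k_i\sg{Z_i}{1/2}.
\]
Hence $W:=\Theta+Z(0)$ satisfies $W-Z\to0$ uniformly, and $W\to0$ in measure.

The signals $q_l,q_m,\dot q_m$ have derivatives $O(\lambda)$, and $u$ is bounded. By \eqref{motor}, $W''=\ddot q_m$ has bounded oscillation on the window. Thus $W$ is a polynomial of degree at most two plus a function bounded in $C^2$. These polynomials are bounded on sets of measure at least $\frac12$, so their coefficients are bounded. Consequently the functions $W$ are uniformly Lipschitz, and $W\to0$ uniformly. It follows that $\Theta\to0$ and $Z\to0$ uniformly, so the oscillation of $u$ on the window tends to zero. This contradicts Lemma \ref{lem:short}.
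\end{proof}

\section{Limits of saturated control}\label{sec:limits}

\subsection{Trapping arms}

A two-link arm cannot move fast without winding up its springs. A three-link arm can. If its tip carries a heavy payload, the links move almost as a four-bar linkage, and they may rock back and forth with no joint completing a turn. The spring torques then remain bounded however large $E$ is. The motors vibrate with speed of order $E^{-1/2}$, so a bounded torque extracts power of that order. This suggests the time $E^{3/2}$. The difficulty is to prove that no input can first destabilize the rocking motion.

The next lemma, proved in the Appendix, describes a neighborhood of such a motion. The angle $\varphi$ is its phase, $(x,y)$ is a transverse oscillation, $\psi$ is the orientation of the arm, and $L$ is its angular momentum.

\begin{lemma}\label{lem:arm}
There is a nonempty open set of three-link arms in which almost every arm has the following property. For every $N$, an open subset of the link phase space has smooth canonical coordinates $(\varphi,\eta)$, $(x,y)$, $(\psi,L)$, with $\varphi\in\rea/2\pi\mathbb Z$, $\psi\in\rea$ and $(\eta,x,y,L)$ near zero, such that
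\begin{equation}\label{nf}
q_l=(\psi,0,0)^\top+\hat q(w,L),\qquad T=F(\eta,J,L)+R_N(w,L).
\end{equation}
Here $w=(\varphi,\eta,x,y)$, $J=\frac12(x^2+y^2)$, and $R_N$ vanishes to order $N$ at $\eta=x=y=L=0$. The polynomial $F$ is even in $L$ and satisfies
\[
F(0)=\tfrac12,\qquad F_\eta(0)>0,\qquad F_J(0)/F_\eta(0)\notin\mathbb Q,\qquad F_{LL}(0)>0 .
\]
For every $n>3$ there is an $n$-link arm whose kinetic energy is that of such a three-link arm plus $\frac12\sum_{k=4}^n\tilde I_k\dot\vartheta_k^2$, where $\vartheta_k=q_{l_1}+\dots+q_{l_k}$ and the $\tilde I_k$ are positive constants.
\end{lemma}

We call the arms given by Lemma \ref{lem:arm} \emph{trapping arms}.

\subsection{A lower bound for all inputs}

\begin{proposition}\label{prop:low}
Consider a trapping arm, with arbitrary $K_s,M_m,D_m,u_{\max},v_{\max}$ as in Section \ref{sec:model}.
\begin{itemize}
\item[(i)] Let $0<\kappa<\frac32$. For every sufficiently large $E$ there is a state with $H=E$ and the motors at rest such that, if $\|D_l\|\le E^{-3/2}$, every admissible input gives
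\[
H(t)>E/2\qquad\text{for }0\le t\le E^\kappa .
\]
\item[(ii)] The same holds for $0<\kappa<2$ if $\|D_l\|\le E^{-2}$ and the admissible input is locally Lipschitz with
\begin{equation}\label{rate}
\|\dot u\|\le v_{\max}\big(1+\|\dot q_m\|+\|\ddot q_m\|\big).
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
Put $b=3$ in case (i) and $b=4$ in case (ii). Fix $\delta$ with $0<2\delta<\min\{2,b-2\kappa\}$.

\emph{Step 1: fast and slow variables.} Use the angles $q_{l_1},q_{l_2},q_{l_3},\vartheta_4,\dots,\vartheta_n$. Multiply the momenta of the first three by a small $\eps>0$, and apply the coordinates \eqref{nf} to the scaled variables. Let $\Psi=(\psi,\vartheta_4,\dots,\vartheta_n)$, and let $\ell$ be its unscaled momentum, so that $L=\eps\ell_1$. Then $q_l=B\Psi+\hat q(w,L)$, where $B$ is a constant injective matrix and $\hat q$ now has $n$ components. Let $\bar q$ be the mean of $\hat q$ over $\varphi$ at $\eta=x=y=L=0$. Define
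\[
\sigma=B\Psi+\bar q-q_m,\qquad \xi=(\sigma,\ell,p_m).
\]
The dynamics close in the variables $(w,\xi)$. Their Poisson bracket is $\eps\{\cdot,\cdot\}_w+\{\cdot,\cdot\}_\xi$, where the first bracket is canonical and the second is given by $\{\sigma,\ell\}=B$ and $\{\sigma,p_m\}=-I_n$.

Call a term \emph{negligible} if it equals $\eps^{-2}$ times a smooth function of $(w,\xi,\eps)$ that vanishes at $\eta=x=y=\eps=0$ to an order tending to infinity with $N$. We write $\simeq$ for equality up to such terms. We work in the region
\begin{equation}\label{region}
|\eta|+|x|+|y|\le\eps^\delta,\qquad\|\xi\|\le R,
\end{equation}
with $R$ chosen in Step 4. Only finitely many negligible terms occur. We fix $N$ so large that they and their first derivatives are $O(\eps^5)$ in \eqref{region}.

Let $F_0=F(\eta,J,0)$. Since $F$ is even in $L$,
\[
H\simeq\eps^{-2}F_0(\eta,J)+G(w,\xi,\eps),
\]
where $G$ is smooth, also at $\eps=0$. Denote by $\langle\cdot\rangle$ the average over shifts of $\varphi$ and rotations of $(x,y)$, which are the flows generated by $\eta$ and $J$. Since $q_l-q_m=\sigma+\hat q-\bar q$, at $\eta=x=y=\eps=0$ we have
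\begin{equation}\label{avg}
\langle G\rangle=\tfrac12\|\sigma\|^2_{K_s}+\tfrac12\|\ell\|^2_{M_s^{-1}}+\tfrac12\|p_m\|^2_{M_m^{-1}}+\text{constant},
\end{equation}
with $M_s=\operatorname{diag}\{1/F_{LL}(0),\tilde I_4,\dots,\tilde I_n\}>0$. Note also that $G-\langle G\rangle$ does not depend on $p_m$.

\emph{Step 2: averaging.} Let $X=\{\cdot,F_0\}_w$. For every smooth $g(w,\xi,\eps)$ there is a smooth $\chi$ with
\begin{equation}\label{hom}
X\chi\simeq g-\langle g\rangle .
\end{equation}
Indeed, replace $g$ by its Taylor polynomial of degree $N$ in $(x,y)$. Expand it in harmonics $(k,j)$ of $\varphi$ and of the polar angle of $(x,y)$, so that $|j|\le N$. On each harmonic, $X$ is multiplication by $\mathrm i(k\,\partial_\eta F_0+j\,\partial_JF_0)$. By irrationality, near $\eta=J=0$ this factor has modulus at least $c(1+|k|)$ unless $k=j=0$. Dividing by it gives $\chi$.

Suppose that $H\simeq\eps^{-2}F_0+\bar G_j+\eps^jG_j$ with smooth terms and $\bar G_j=\langle\bar G_j\rangle$. This holds for $j=0$ with $\bar G_0=0$. Solve \eqref{hom} with $g=G_j$, and change coordinates by the time-one Hamiltonian flow of $\eps^{j+1}\chi_j$. This moves $w$ by $O(\eps^{j+2})$ and $\xi$ by $O(\eps^{j+1})$, with the same bounds for derivatives. The bracket of $\eps^{-2}F_0$ with the generator is $-\eps^jX\chi_j$, and all other new terms are $O(\eps^{j+1})$ or negligible. So the same form holds for $j+1$, with $\bar G_{j+1}=\bar G_j+\eps^j\langle G_j\rangle$. After three steps,
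\begin{equation}\label{Hnew}
H\simeq\eps^{-2}F_0+\bar G_3+\eps^3G_3,\qquad\bar G_3=\langle G\rangle+O(\eps).
\end{equation}
The first two terms Poisson-commute with $\eta$ and $J$. From now on, $(w,\xi)$ and \eqref{region} refer to the new coordinates.

\emph{Step 3: effect of the input.} The torque $f=u-D_m\dot q_m$ acts along the original coordinate $p_m$. The generator $\chi_0$ does not depend on $p_m$, so its flow commutes with translations of $p_m$ and leaves this direction unchanged. The remaining two changes replace $A\in\{\eta,J\}$ by $A-\eps^3\{A,\chi_1\}_w+O(\eps^4)$. Hence $f$ contributes $\eps^3g_A^\top f+O(\eps^4)$ to $\dot A$, where
\[
g_A=-\{A,\nabla_{p_m}\chi_1\}_w .
\]
This is a derivative along one of the flows over which we average, so $\langle g_A\rangle=0$.

We shall take $\eps^{-2}\sim2E$. The link friction torque is then $O(\eps^{b-1})$, and it contributes $O(\eps^b)$ to $\dot w$ and $O(\eps^{b-1})$ to $\dot\xi$. By \eqref{avg} and \eqref{Hnew}, in the region \eqref{region} we obtain
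\begin{equation}\label{eqs}
\dot w=\eps^{-1}X(w)+O(\eps),\qquad
\dot A=\eps^3g_A^\top f+O(\eps^b),\qquad
\dot\xi=\mathcal A\xi+(0,0,u)+O(\eps^\delta),
\end{equation}
uniformly over admissible inputs. The linear system $\dot\xi=\mathcal A\xi$ is
\[
\dot\sigma=BM_s^{-1}\ell-M_m^{-1}p_m,\qquad\dot\ell=-B^\top K_s\sigma,\qquad\dot p_m=K_s\sigma-D_mM_m^{-1}p_m .
\]
Its energy \eqref{avg} is nonincreasing, and is constant only if $p_m\equiv0$. In that case $\sigma\equiv0$, and then $\ell\equiv0$ because $B$ is injective. So $\mathcal A$ is Hurwitz.

\emph{Step 4: confinement.} Start from the state whose coordinates before Step 2 are $w=0$, $\xi=0$, $\Psi=0$. Its energy is $\frac12\eps^{-2}$ plus a constant, and we choose $\eps$ so that it equals $E$. In the new coordinates, $w(0)=O(\eps^2)$ and $\xi(0)=O(\eps)$.

Choose $R$ so that all solutions of $\dot\xi=\mathcal A\xi+(0,0,u)+\omega$ with $\|\xi(0)\|\le1$, $\|\omega\|\le1$ and $u$ admissible satisfy $\|\xi\|\le R/2$. For small $\eps$, \eqref{eqs} then gives $\|\xi\|\le R/2$ as long as the solution remains in \eqref{region}.

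In that region $f$ is bounded, so $\dot A=O(\eps^3)$. In case (ii), $\dot f$ is also bounded, by \eqref{motor} and \eqref{rate}. Use \eqref{hom} to solve $X\chi_A\simeq g_A$. Then \eqref{eqs} gives
\[
\frac{d}{dt}\big(A-\eps^4\chi_A^\top f\big)=O(\eps^4).
\]
In both cases, therefore, $|\eta|+J\le C(\eps^2+\eps^bt)$. For $t\le E^\kappa$ the right-hand side is $o(\eps^{2\delta})$. Hence the solution cannot reach the boundary of \eqref{region} by time $E^\kappa$. Inside the region, $H=E(1+o(1))$.
\end{proof}

\begin{remark}
Item (i) covers both saturated controllers of \cite{WBS}, whatever their gains. If the link term of the first one is removed (case C3 there), it reads $u_i=-\alpha_i\tanh(\beta_i(e_i+x_{c_i}))$, $\dot x_c=-R_c(K_cx_c-u)$, with constant $R_c,K_c>0$. For fixed $x_c(0)$ the signal $\dot x_c$ is bounded, so \eqref{rate} holds for some $v_{\max}$ and item (ii) applies. It also applies to the saturated law $u_i=-\alpha_i\tanh(\beta_ie_i)-\gamma_i\tanh\dot q_{m_i}$ of \cite{BCS}, which measures velocities. On trapping arms with $D_l=0$, the controller \eqref{ctrl} is thus faster than these two laws by a power of $E$ in the worst case.
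\end{remark}

\subsection{The optimal exponents}

\begin{proposition}\label{prop:main}
Consider \eqref{sys}. The following statements hold, the first two for large $E$.
\begin{itemize}
\item[(i)] If $n=2$, then $c\log E\le\ts(E)\le\tr(E)\le C\log E$, uniformly in $D_l$.
\item[(ii)] For every arm and every $a>0$, $\ts(E)\le C_aE^{3/2+a}$ and $\tr(E)\le CE^2$, uniformly in $D_l$.
\item[(iii)] For a trapping arm with $D_l=0$,
\[
\lim_{E\to\infty}\frac{\log\ts(E)}{\log E}=\frac32,\qquad\lim_{E\to\infty}\frac{\log\tr(E)}{\log E}=2 .
\]
\item[(iv)] For a trapping arm with $D_l=dI_n$, $d>0$, the input $u=0$ halves every energy $H\ge2$ within time $C/d$. For each $\delta\in(0,1)$ and all small $d$, there is a state with $H\ge2$ whose energy no admissible input halves within time $d^{-1+\delta}$.
\end{itemize}
\end{proposition}
\begin{proof}
The lower bound in (i) follows from $\dot H\ge-C(1+H)$, and the upper bound from Proposition \ref{prop:free}(i). For the first bound in (ii), apply Proposition \ref{prop:ctrl} with $q_*=q_m(0)$ and $x_c(0)=0$, so that $H_d(0)=H(0)$. For the second, take $u=0$. By Proposition \ref{prop:free}(iii), $H^2$ then drops by at least $c$ in each unit of time while $H\ge1$. Item (iii) follows from (ii) and Proposition \ref{prop:low}. Item (iv) follows from Proposition \ref{prop:free}(ii), and from Proposition \ref{prop:low}(i) with $E=d^{-2/3}$ and $\kappa=\frac32(1-\delta)$.
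\end{proof}

\section{Conclusions and future work}\label{sec:conc}

For gravity-free planar robots with damped motors and undamped links, global stability extends from two links to $n$, but the fast decay of the energy does not. Some arms with three or more links store energy in a rocking motion that no saturated input removes in less than $E^{3/2-o(1)}$ time. A model-free pH controller that measures only motor positions comes arbitrarily close to this exponent on every arm.

The results are asymptotic, and \eqref{ctrl} has not been tested experimentally. It reacts to very small motor vibrations, so encoder resolution will limit its advantage in practice. It remains open whether the $o(1)$ in the lower bounds can be removed, which arms other than ours are slow, and what the optimal exponent is when the motors are undamped too.

\appendix
\section{Proof of Lemma \ref{lem:arm}}

We write $q_i$ for $q_{l_i}$.

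\emph{Step 1: coordinates.} Take link lengths $5,2,2$. Write the tip position as $re^{\mathrm i\psi}$ and let $\theta=q_1-\psi$. Then
\[
re^{-\mathrm i\theta}-5=4\cos(q_3/2)\,e^{\mathrm i(q_2+q_3/2)} .
\]
Taking moduli gives $20r\sin^2(\theta/2)+16\sin^2(q_3/2)=(r-1)(9-r)$. For $r$ near $3$, define $s_1,s_3\in(0,1)$ by
\[
s_1^2=\frac{10-r-9/r}{20},\qquad s_3^2=\frac{(r-1)(9-r)}{16},
\]
and set
\begin{gather*}
\theta=2\arcsin(s_1\sin\varphi),\qquad q_3=2\arcsin(s_3\cos\varphi),\\
q_1=\psi+\theta,\qquad q_2=\pi+\operatorname{Arg}(5-re^{-\mathrm i\theta})-q_3/2 .
\end{gather*}
These functions are analytic and $2\pi$-periodic in $\varphi$. Conversely, $r$, $\psi$ and $\varphi$ are recovered analytically from $q$. So $(\varphi,r,\psi)$ are coordinates on an open subset of $\rea^3$. The map $(\varphi,\psi)\mapsto(\varphi+\pi,-\psi)$ corresponds to $q\mapsto(0,2\pi,0)-q$. Let $L=p_\psi$. In this fixed chart, the kinetic energy of \emph{every} three-link arm is independent of $\psi$ and invariant under
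\begin{equation}\label{sym}
(\varphi,\psi,L)\mapsto(\varphi+\pi,-\psi,-L).
\end{equation}

\emph{Step 2: a longest loop.} Start with any inertial parameters, and increase the moment of inertia of the first link by $I$. The kinetic metric $g$ then satisfies $g_{\varphi\varphi}=\rho^2(I\cos^2\varphi+\zeta)$. Here $\rho=2s_1(1-s_1^2\sin^2\varphi)^{-1/2}$, and $\zeta(\varphi,r)>0$ is smooth and independent of $I$. Let $2\pi\Lambda(r)$ be the length of a loop with fixed tip. The first two $r$-derivatives of $(\cos^2\varphi+\zeta/I)^{1/2}$ are $O(I^{-1/2})$. Hence, as $I\to\infty$,
\[
I^{-1/2}\Lambda(r)\to\frac1{2\pi}\int_0^{2\pi}\rho\,|\cos\varphi|\,d\varphi=\frac4\pi\arcsin s_1(r)\quad\text{in }C^2 .
\]
The limit has a nondegenerate maximum at $r=3$. Fix $I$ so large that $\Lambda'(r_1)=0$ and $\Lambda''(r_1)<0$ for some $r_1$ near $3$. Reparametrize $\varphi$ proportionally to arc length, so that $g_{\varphi\varphi}=\Lambda(r)^2$. The symmetry \eqref{sym} keeps its form.

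\emph{Step 3: an elliptic periodic motion.} Add a point mass $\mu^{-2}$ at the tip. This only changes the inertial parameters of the third link, and adds $\mu^{-2}(dr^2+r^2d\psi^2)$ to $g$. With $v=\mu p_r$ and $Y=\mu L$,
\[
T=\tfrac12\big(p_\varphi^2/\Lambda^2+v^2+Y^2/r^2\big)+O(\mu),\qquad\dot r=\mu T_v,\quad\dot v=-\mu T_r,\quad\dot\psi=\mu T_Y,
\]
and $T$ is analytic, also at $\mu=0$. On the level $T=\frac12$, $p_\varphi>0$, use $\varphi$ as time. Then $d(r,v)/d\varphi=\mu V(r,v,Y)+O(\mu^2)$, where
\[
V(r,v,0)=\Big(\Lambda v/\sqrt{1-v^2},\ \Lambda'\sqrt{1-v^2}\Big).
\]
This field vanishes at $(r_1,0)$, with eigenvalues $\pm\mathrm i\nu_0$, $\nu_0=|\Lambda\Lambda''|^{1/2}(r_1)>0$. The return map is $P=\mathrm{id}+2\pi\mu V+O(\mu^2)$. The implicit function theorem, applied to $(P-\mathrm{id})/\mu$, gives a locally unique periodic orbit of the system reduced by $\psi$. It is analytic in $(Y,\mu)$.

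For $L=0$ the reduced equations are $\pi$-periodic in $\varphi$, and by uniqueness so is the orbit. Its multipliers over this half period are $1\pm\mathrm i\pi\mu\nu_0+O(\mu^2)$. Their product is one, since the system is Hamiltonian. So they equal $e^{\pm\mathrm i\pi\nu}$ with $\nu=\mu\nu_0+O(\mu^2)$ real. Let $\Omega(L)$ be the time average of $\dot\psi$ on the orbit with momentum $L$. From $\dot\psi=\mu T_Y$ we get $\Omega'(0)=\mu^2(r_1^{-2}+O(\mu))$.

Fix a small $\mu>0$. The orbit is nondegenerate, so it persists for all arms in a ball of parameters around the one just constructed, with $0<\nu<1$ and $\Omega'(0)>0$. On this ball $\nu$ is analytic. It is not constant, because it varies with $\mu$. Hence $\nu$ is irrational for almost every arm in the ball, and we fix any arm for which it is.

\emph{Step 4: normal form.} Give $x,y,L$ weight one and $\eta$ weight two. First consider $L=0$, with $\varphi$ taken modulo $\pi$. Move the orbit to $\eta=x=y=0$, make $\varphi$ advance uniformly on it, and apply Floquet's theorem. These standard canonical changes \cite{AKN} give
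\[
T|_{L=0}=\tfrac12+\omega_1\eta+\omega_2J+\text{terms of weight at least }3,
\]
with $\omega_1>0$ and $\omega_2/\omega_1=\pm\nu$ modulo $2$. Apply the same changes for all $L$, leaving $(\psi,L)$ fixed. They commute with \eqref{sym}.

The only term of weight one is $c_1(\varphi)L$. By \eqref{sym}, $c_1(\varphi+\pi)=-c_1(\varphi)$, so $c_1$ has zero mean. The flow of $C_1(\varphi)L$, where $\omega_1C_1'=c_1$ and $C_1$ has zero mean, removes this term. It alters only terms that contain $L$.

Now apply Birkhoff's procedure to the terms in $Lx$ and $Ly$, then to the term in $L^2$, and then to the weights $3,\dots,2N$ in turn. At each stage we solve \eqref{hom} with $F_0$ replaced by $\omega_1\eta+\omega_2J$. The right-hand side is a polynomial with coefficients periodic in $\varphi$, and $\omega_2/\omega_1$ is irrational. So there is a unique exact polynomial solution with zero average. Its flow replaces the terms in question by their average, and otherwise changes only terms treated later.

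By uniqueness, every generator is invariant under \eqref{sym}. It is also independent of $\psi$, so its flow preserves $L$ and commutes with shifts of $\psi$. We obtain \eqref{nf}, with $F$ even in $L$, $F_\eta(0)=\omega_1$ and $F_J(0)=\omega_2$.

We may assume $N\ge3$. The periodic orbit with momentum $L$ lies within $O(L)$ of $\eta=x=y=0$, so $\dot\psi=F_{LL}(0)L+O(L^2)$ along it. The old and new $\psi$ differ by a bounded function. Therefore $F_{LL}(0)=\Omega'(0)>0$.

\emph{Step 5: more links.} Take the arm of Step 3 with a value of $\mu$ for which $\nu$ is irrational. Replace part of its payload by a chain of $n-3$ links of the same total mass, hinged at the tip. Counterweight these links so that, for each $k\ge4$, the center of mass of links $k,\dots,n$ lies at joint $k$. By K\"onig's theorem, the kinetic energy of this chain is that of its total mass placed at the tip, plus $\frac12\sum_{k\ge4}\tilde I_k\dot\vartheta_k^2$ with constants $\tilde I_k>0$. \qed

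\begin{thebibliography}{99}
\bibitem{OLKP} R.~Ortega, A.~Lor\'ia, R.~Kelly, and L.~Praly, ``On passivity-based output feedback global stabilization of Euler-Lagrange systems,'' in \emph{Proc. 33rd IEEE Conference on Decision and Control}, 1994.
\bibitem{DSO} D.~A. Dirksz, J.~M.~A. Scherpen, and R.~Ortega, ``Interconnection and damping assignment passivity-based control for port-Hamiltonian mechanical systems with only position measurements,'' in \emph{Proc. 47th IEEE Conference on Decision and Control}, 2008, pp.~4957--4962.
\bibitem{LKOS} A.~Lor\'ia, R.~Kelly, R.~Ortega, and V.~Santib\'a\~nez, ``On global output feedback regulation of Euler-Lagrange systems with bounded inputs,'' \emph{IEEE Transactions on Automatic Control}, vol.~42, 1997.
\bibitem{WBS} T.~Wesselink, P.~Borja, and J.~M.~A. Scherpen, ``Saturated control without velocity measurements for planar robots with flexible joints,'' arXiv:1812.08257, 2018.
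\bibitem{BCS} P.~Borja, C.~Chan-Zheng, and J.~M.~A. Scherpen, ``Stabilization of physical systems via saturated controllers with only partial state measurements,'' arXiv:2109.08111, 2021.
\bibitem{Spong} M.~W. Spong, ``Modeling and control of elastic joint robots,'' \emph{Journal of Dynamic Systems, Measurement, and Control}, vol.~109, pp.~310--318, 1987.
\bibitem{Ov} A.~Ovseevich, ``Complexity of the minimum-time damping of a physical pendulum,'' arXiv:1311.5729, 2013.
\bibitem{HM} M.~Hairer and J.~C. Mattingly, ``Slow energy dissipation in anharmonic oscillator chains,'' \emph{Communications on Pure and Applied Mathematics}, vol.~62, 2009.
\bibitem{CEW} N.~Cuneo, J.-P. Eckmann, and C.~E. Wayne, ``Energy dissipation in Hamiltonian chains of rotators,'' \emph{Nonlinearity}, vol.~30, 2017.
\bibitem{AKN} V.~I. Arnold, V.~V. Kozlov, and A.~I. Neishtadt, \emph{Mathematical Aspects of Classical and Celestial Mechanics}, 3rd~ed. Springer, 2006.
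\bibitem{Nei} A.~I. Neishtadt, ``The separation of motions in systems with rapidly rotating phase,'' \emph{Journal of Applied Mathematics and Mechanics}, vol.~48, 1984.
\bibitem{Lev} A.~Levant, ``Robust exact differentiation via sliding mode technique,'' \emph{Automatica}, vol.~34, 1998.
\bibitem{Torres} L.~F. Torres, C.~I. Aldana, E.~Nu\~no, and E.~Cruz-Zavala, ``Finite-time teleoperation of Euler-Lagrange systems via energy-shaping,'' arXiv:2602.08845, 2026.
\end{thebibliography}
\end{document}
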